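# Second-order stationary points of log-det barrier problems are PLS-complete at polynomial accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arahata, Okuno and Takeda compute ε-approximate second-order stationary points (SOSPs) of the barrier problems of a nonlinear semidefinite program in a number of iterations polynomial in $1/\varepsilon$ and $1/\mu$, where $\mu$ is the barrier parameter. We ask whether $1/\mu$ can be replaced by $\log(1/\mu)$, as in convex optimization. We prove that this task is PLS-complete, already for a concave quadratic over a well-rounded polytope with $1/\varepsilon$ polynomially bounded. The barrier subproblem is then harder than its limit at $\mu=0$, which is tractable. With $2\times2$ semidefinite blocks, hardness persists at $\mu=0$, where it concerns the weak second-order condition with the sigma term. In contrast, dependence on $\log(1/\mu)$ is attainable when the weight in the primal-dual merit function is large.

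## 1 Introduction

This paper concerns the nonlinear semidefinite optimization problem (NSDP)

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad X(x)\in\mathbb S^m_+ \tag{1.1}$$

in its simplest nonconvex form, with $f$ quadratic and $X$ affine.

For general smooth data, Arahata, Okuno and Takeda [1] gave an interior-point method (IPM) that converges to weak SOSPs. Its inner loop finds a point called an ε-SOSP$(\mu,\nu)$. Here $\mu$ is the barrier parameter, $\nu$ is a weight in the merit function, and the outer loop sends both to zero. Their iteration bound is polynomial in $1/\varepsilon$ and contains the factor $\mu^{-4}$.

Polynomial dependence on $1/\varepsilon$ is expected in nonconvex optimization. The parameter $\mu$, however, measures complementarity with respect to a convex cone, and convex IPMs pay only $\log(1/\mu)$ for that. Over polyhedra one can even have exact complementarity, together with ε-approximate first- and second-order conditions, in time polynomial in $1/\varepsilon$ [15]. This suggests the following question.

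*Can an ε-SOSP$(\mu,\nu)$ be computed in time polynomial in $1/\varepsilon$ and $\log(1/\mu)$?*

Table 1 gives the answer.

**Table 1.** Complexity for well-scaled data and polynomially bounded $1/\varepsilon$.

| Parameters | Diagonal $X$ (polytopes) | General affine $X$ |
|---|---|---|
| $\mu\ge1/\mathrm{poly}$ | polynomial [1] | polynomial [1] |
| $\mu>0$ in binary, $\nu$ small | **PLS-complete** | **PLS-complete** |
| $\mu>0$ below a data-dependent threshold, $\nu$ small | **polynomial** | **PLS-complete** |
| $\mu=0$, $\nu$ small | polynomial [15] | **PLS-hard** |
| any $\mu>0$, $\nu\ge30nm$ | **randomized polynomial** | **randomized polynomial** |

### 1.1 Contributions

1) *Hardness of barrier subproblems.* The problem is PLS-complete for a concave quadratic over a polytope (Theorem 5.1 and Corollary 5.3). On our instances, every quantity in the bound of [1] other than $1/\mu$ is polynomially bounded. Hence no algorithm replaces $\mu^{-4}$ by a power of $\log(1/\mu)$, unless every problem in PLS is solvable in polynomial time.

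2) *Hardness caused by the sigma term.* Over polytopes the problem becomes easy again for extremely small $\mu$ (Theorem 6.2). With blocks of order two it stays hard down to $\mu=0$, even though Slater's condition holds and every KKT point is nondegenerate.

3) *The role of the weight.* For $\nu\ge30nm$ the question has a positive answer (Theorem 6.1). Thus the curvature of the cone can be accounted for efficiently up to a factor $O(nm)$, whereas a factor $1+1/\mathrm{poly}$ is PLS-hard.

### 1.2 Related works

**Algorithms for SOSPs.** Ye [21] gave an approximation scheme for KKT points of quadratic programs. The bounds for nonconvex barrier methods in [1, 10, 11, 18] are polynomial in the inverse barrier parameter. Lu et al. [15] combine projections with negative-curvature steps inside faces of a polyhedron. The first half of our proof of Theorem 6.2 is a version of their method.

**Hardness of stationarity.** Computing KKT points of quadratic programs is CLS-complete [6]. The closest result to ours is by Kontogiannis, Panageas and Pollatos [13]: finding approximate weak SOSPs over polytopes is PLS-complete, even for quadratics. Both results use a tolerance that is exponentially small relative to the data. At inverse-polynomial tolerance those problems are tractable by [15, 21], while ours is not. Other negative results concern a stronger condition that is already hard to verify [17], or oracle lower bounds for functions without a Lipschitz Hessian [9].

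**Sources of the techniques.** Our chains are deformed cubes whose shadows follow a parabola [7, 8], and they are related to the folding construction in [2]. Repeating inequalities to influence a barrier is an idea from [5]. The auxiliary Lemma 3.1 is a robust form of the hardness of local Max-Cut [19]; see [3, 20] for related approximate equilibria. The averaging in Theorem 6.1 is the usual bound on the mean Laplacian of a convex function, as used in [14].

### 1.3 Notation and outline of the paper

Write $X(x)=A_0+\sum_ix_iA_i$ and

$$\Delta X(d)=\sum_id_iA_i,\qquad \mathcal A^*\Lambda=(\langle A_i,\Lambda\rangle)_{i=1}^n,\qquad Q=\nabla^2f,\qquad B(x)=-\log\det X(x).$$

The feasible set is $\mathcal X$. We put $\operatorname{sgn}0=1$, and $[t]$ denotes the point of $[-1,1]$ nearest to $t$.

The class PLS [12] consists of the search problems that reduce in polynomial time to **Local-Opt**: given circuits $S:\{0,1\}^k\to\{0,1\}^k$ and $p:\{0,1\}^k\to\{0,\dots,2^k-1\}$, find $\alpha$ with $p(S(\alpha))\le p(\alpha)$.

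**Outline.** Section 2 fixes the stationarity notions. Section 3 describes the reduction, Section 4 analyzes it, and Section 5 draws the complexity conclusions. Section 6 treats the tractable cases, and Section 7 concludes. The Appendix proves Lemma 3.1.

### 1.4 Assumptions on the objective and constraint

The data are rational, and $\varepsilon,\mu\le1$ throughout. The following assumption rules out hardness caused by large coefficients or a thin feasible set.

**Assumption 1.** An integer $P\ge\max(n,m,2)$ and a point $x^1$ are given such that

$$\|Q\|\le1,\qquad \sum_{i=1}^n\|A_i\|_F\le P,\qquad \operatorname{diam}\mathcal X\le P,\qquad \max_{\mathcal X}\|\nabla f\|\le P,\qquad X(x^1)\succeq I/P.$$

## 2 Optimality conditions for NSDPs

One definition will cover both $\mu>0$ and $\mu=0$. For $\mu>0$, let

$$\Sigma(d)=\mu\,d^\top\nabla^2B(x)\,d.$$

For $\mu=0$, let $\Sigma(d)$ be the sigma term $2\operatorname{tr}\big(\Delta X(d)X(x)^\dagger\Delta X(d)\Lambda\big)$ if the quadratic form of $\Delta X(d)$ vanishes on $\operatorname{Ker}X(x)$, and let $\Sigma(d)=+\infty$ otherwise.

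**Definition 2.1 ($(\varepsilon,\mu,\nu)$-point).** A pair $(x,\Lambda)$ with $x\in\mathcal X$ and $\Lambda\succeq0$ is an $(\varepsilon,\mu,\nu)$-point if

$$X(x)\Lambda=\mu I,\qquad \|\nabla f(x)-\mathcal A^*\Lambda\|\le\varepsilon, \tag{2.1}$$

$$d^\top Qd+(1+\nu)\Sigma(d)\ge-\varepsilon\|d\|^2\quad\text{for all }d. \tag{2.2}$$

An $(\varepsilon,0,0)$-point is an approximate weak SOSP of (1.1). Under Slater's condition, a local minimizer with a unique multiplier gives a $(0,0,0)$-point [4, §5.3].

If $X(x)\Lambda=\mu I$ and $g=\nabla f(x)-\mathcal A^*\Lambda$, then affinity of $X$ gives

$$\langle\Lambda,X(x^1)\rangle=m\mu+(\nabla f(x)-g)^\top(x^1-x). \tag{2.3}$$

The merit function used in [1] is

$$\psi(x,Z)=f(x)+\mu B(x)+\nu\big(\langle X(x),Z\rangle+\mu B(x)-\mu\log\det Z\big).$$

Put $s=1+\mu\|X(x)^{-1}\|_F+\|Z\|_F$. An ε-SOSP$(\mu,\nu)$ is a strictly feasible pair $(x,Z)$ with

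$$\|\nabla_x\psi\|\le\varepsilon_gs,\qquad \|\nabla_Z\psi\|_F\le\varepsilon_\mu(1+\mu\|Z^{-1}\|_F),\qquad \nabla^2_{xx}\psi\succeq-\varepsilon_Hs^2I.$$

The convergence theory of [1] assumes that $Z-\mu X(x)^{-1}$ stays bounded, and in the primal method of [1] this matrix is zero. Under such a bound and for small $\nu$, the two notions agree up to polynomial factors.

**Proposition 2.2 (comparison of the two notions).** Let $\mu>0$.

(1) Every $(\varepsilon,\mu,\nu)$-point is an ε-SOSP$(\mu,\nu)$ with $Z=\Lambda$, $\varepsilon_g=\varepsilon_H=\varepsilon$ and any $\varepsilon_\mu$.

(2) Let $(x,Z)$ be an ε-SOSP$(\mu,\nu)$ with $\|Z-\mu X(x)^{-1}\|_F\le1$ and $\varepsilon_g,\varepsilon_H,\nu\le\hat\varepsilon:=\varepsilon/(100P^6)$. Then $(x,\mu X(x)^{-1})$ is an $(\varepsilon,\mu,\nu)$-point.

*Proof.* With $\Lambda=\mu X(x)^{-1}$ we have

$$\nabla_x\psi=g-\nu\mathcal A^*(\Lambda-Z),\qquad \nabla_Z\psi=\nu(X(x)-\mu Z^{-1}),\qquad \nabla_{xx}^2\psi=Q+(1+\nu)\mu\nabla^2B.$$

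This gives (1).

For (2), let $t=\operatorname{tr}\Lambda$. Then $s\le2+2t$ and $\|g\|\le\hat\varepsilon(2+2t+P)$. Identity (2.3) yields $t/P\le P+P^2+1+t/(2P)$, so $t\le4P^3$ and $s\le9P^3$. Conditions (2.1) and (2.2) follow. ∎

On $\mathcal X$ we have $X(x)\preceq(1+P^3)X(x^1)$. Hence the value of $f+\mu B$ at $x^1$ exceeds its infimum by at most $P^2+m\log(1+P^3)$. The bound of [1, Sections 5–6] and Proposition 2.2 therefore give the following.

**Proposition 2.3 ([1]).** For $\mu>0$, the primal IPM of [1] finds an $(\varepsilon,\mu,0)$-point in $\mathrm{poly}(P,1/\varepsilon)\,\mu^{-4}$ iterations.

## 3 Proposed reduction

### 3.1 The discrete problem

Consider a graph $(V,E)$ with no isolated vertices and with nonzero rational edge weights $J_e$. Put $w_e=|J_e|$ and $W_i=\sum_{e\ni i}w_e$. A vector $\sigma\in\{\pm1\}^V$ is *γ-stable* if

$$\sum_{e=\{i,i'\}}J_e\sigma_i\sigma_{i'}\le\gamma W_i\qquad\text{for each }i\in V,$$

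where the sum runs over the edges at $i$. The next lemma is proved in the Appendix.

**Lemma 3.1 (robust local search).** From a Local-Opt instance one can compute in polynomial time a weighted graph and a number $\gamma\in(0,1]$, with $1/\gamma$ polynomially bounded, such that every γ-stable vector yields a solution of the instance in polynomial time.

Scale the weights so that $W_i\le1/16$ for all $i$. Define

$$w_*=\min_ew_e,\qquad \bar N=\lceil\log_4(1/w_*)\rceil,\qquad \delta=\frac{\gamma}{400\bar N},\qquad \eta=\delta^2,$$

$$a=\frac{1+\delta}2,\qquad b=\frac{1-\delta}2,\qquad R=\frac2\delta-\frac{\delta}{32}.$$

Then $1/\delta$ is polynomially bounded, $\delta\le1/800$, and

$$(a/b)^{\bar N}\le e^{3\delta\bar N}\le1+\gamma/100. \tag{3.1}$$

### 3.2 The two NSDP instances

We build a *flat* instance, in which $X$ is diagonal, and a *curved* instance, which has blocks of order two. The *cost* of a variable is its coefficient in the linear part $\ell$ of the objective. The actual variables are called $z$, $u$ and $v$. The letters $y$, $\xi$ and $\tau$ denote rescalings of them.

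**Chains.** A chain of length $N$ has weights $\omega_j=(ab)^j\omega_0$ and quantities $z_j=\omega_jy_j$ for $0\le j\le N$. Each of $z_1,\dots,z_N$ is a variable of cost $1/(2a)$. For $1\le j\le N$ we impose the pair of constraints

$$\omega_{j-1}(a+by_j\mp y_{j-1})=a\omega_{j-1}+z_j/a\mp z_{j-1}\ge0. \tag{3.2}$$

**Vertices.** Vertex $i$ receives a chain with $\omega_N=\Omega_i:=(1+\gamma/2)W_i$, where $N$ is the least integer for which $\omega_0\ge1$. Thus $\omega_0\le5$. Write $\xi_i=y_N$.

The quantity $z_0$ is a variable of cost zero, and it contributes $-\frac12(1-2\delta)\omega_0y_0^2$ to the objective. There is one more variable, $u_i=\Omega_i\tau_i$, of cost 2. We impose

$$\omega_0(1+\delta\mp y_0)\ge0, \tag{3.3}$$

$$\Omega_i(\tau_i\mp\xi_i)\ge0,\qquad \Omega_i(\tau_i-1)\ge0. \tag{3.4}$$

**Edges.** For $e=\{i,i'\}$, choose signs with $\chi_{ei}\chi_{ei'}=\operatorname{sgn}J_e$. The edge receives a chain with

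$$\omega_0=16w_e,\qquad y_0=(\chi_{ei}\xi_i+\chi_{ei'}\xi_{i'})/4.$$

Here $z_0$ is a linear form in two existing variables, with coefficients of magnitude at most 4. In the curved instance $N=0$. In the flat instance $N$ is the largest integer with $\omega_N\ge w_*$, so $\omega_N\le5w_*$.

Each edge also has a variable $v$ of cost $R$. This completes the list of $n$ variables, and we set

$$\mu_0=\delta^4w_*/n.$$

For each edge, $X$ contains $M$ copies of the block

$$Y=\begin{pmatrix}v+z_N&r\\ r&v-z_N\end{pmatrix},\qquad
(r,M)=\begin{cases}(R\omega_N,\ 1)&\text{curved},\\ \big(0,\ \lceil R^2\omega_N/(2\mu_0)\rceil\big)&\text{flat}.\end{cases} \tag{3.5}$$

Note that $M\le1+10n/\delta^6$. Every chain has $N\le\bar N$ and $\omega_j\ge w_*$.

**Starting point and budget.** Define $x^1$ as follows. At vertices, $z_0=0$, $z_j=1$ for $j\ge1$, and $u_i=2$. At edges, $z_j=8$ for $j\ge1$, and $v=9+r$. The last constraint is

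$$\ell(x)\le U:=\ell(x^1)+5|V|+m+2. \tag{3.6}$$

The matrix $X$ is the direct sum of the constraints (3.2)–(3.6), and $m$ is its order.

**Lemma 3.2 (scaling).** Both instances are computable in polynomial time and satisfy Assumption 1 with a common, polynomially bounded $P$.

*Proof.* The matrix $Q$ is diagonal, with nonzero entries $-(1-2\delta)/\omega_0\in[-1,0)$. The numbers $n$, $m$, $U$ and all coefficients are polynomially bounded and have polynomially many bits.

On $\mathcal X$, the variables of cost zero satisfy $|z_0|\le6$. Every other variable is at least $-2$ and has cost in $[1/2,R]$, so (3.6) bounds it polynomially from above. Finally, substitution and $1/a-1\ge1/2$ give $X(x^1)\succeq I/2$. ∎

Put $\varepsilon_0=\min(\eta/2,\,1/P)$.

**Remark 3.3.** Vertex $i$ is meant to imitate $-\frac12\Omega_i\xi_i^2$ on $[-1,1]$, and edge $e$ to imitate $\frac12w_e(\chi_{ei}\xi_i+\chi_{ei'}\xi_{i'})^2$. These terms add up to

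$$\sum_eJ_e\xi_i\xi_{i'}-\frac\gamma4\sum_iW_i\xi_i^2.$$

The difficulty is that $W_i$ may be exponentially smaller than $\varepsilon_0$. The chains convert the absolute tolerance $\varepsilon_0$ into a tolerance relative to $W_i$.

## 4 Analysis of the stationary points

Let $\mu=\mu_0$ in the flat instance and $0\le\mu\le\mu_0$ in the curved one. Suppose that $(x,\Lambda)$ satisfies (2.1) with $\varepsilon=\varepsilon_0$. Only the diagonal blocks of $\Lambda$ enter $\mathcal A^*\Lambda$ and $\Sigma$, and we call them the multipliers. Condition (2.2) is first used in Section 4.2.

### 4.1 First-order conditions

We have $\nabla f(x)^\top(x^1-x)\le\ell(x^1)-\ell(x)+5|V|$. Hence (2.3) gives $\ell(x)\le U-1$. The multiplier of (3.6) is therefore at most $\mu$, and it contributes at most $\mu R\le\eta/2$ to each coordinate of $\mathcal A^*\Lambda$. With this constraint omitted, *every partial derivative of the Lagrangian has magnitude at most $\eta$.*

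Each constraint in (3.2)–(3.4) is written in the form $\omega s\ge0$ with $\omega\ge w_*$. Call it *loose* if $s\ge\delta/2$. A loose constraint has multiplier at most $2\mu_0/(\delta w_*)\le\eta$.

In the pair (3.2), call the constraint with $s=a+by_j-|y_{j-1}|$ *near* and the other one *far*. Let $\lambda_j^\pm$ be the multipliers for the signs $\mp$, and put

$$q_{j-1}=\lambda_j^+-\lambda_j^-\qquad(1\le j\le N).$$

For an edge chain, let $q_N$ be the derivative in $z_N$ of the Lagrangian terms coming from (3.5). For the chain of vertex $i$, let $\beta_i^\pm,\beta_i^0$ be the multipliers of (3.4), and put

$$q_N=\beta_i^+-\beta_i^-+\frac4{\Omega_i}\sum_{e\ni i}w_e\chi_{ei}q_0^e. \tag{4.1}$$

A superscript $e$ refers to the chain of edge $e$. In every chain, stationarity in $z_j$ now gives

$$\big|\lambda_j^++\lambda_j^--\tfrac12-aq_j\big|\le\eta\qquad(1\le j\le N). \tag{4.2}$$

**Lemma 4.1 (one link).** For $1\le j\le N$ we have $q_j\ge-1$. If $y_j\ge-1-\delta$, then the far constraint of the $j$-th pair is loose and

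$$\big|\operatorname{sgn}(y_{j-1})\,q_{j-1}-\tfrac12-aq_j\big|\le3\eta. \tag{4.3}$$

*Proof.* Multipliers are nonnegative, so (4.2) gives $aq_j\ge-\frac12-\eta\ge-a$.

If $y_j\ge-1-\delta$, the far constraint has $s\ge a-b-b\delta\ge\delta/2$. The number $\operatorname{sgn}(y_{j-1})q_{j-1}$ equals $\lambda_j^++\lambda_j^-$ minus twice the far multiplier. Thus (4.3) follows from (4.2). ∎

**Lemma 4.2 (the blocks).** Fix an edge, and abbreviate $z_N,y_N,q_N,\omega_N$ to $z,y,q,\omega$.

(1) If $|y|\le2$, then $|q-y|\le\delta/2$. If $|y|>2$, then $\operatorname{sgn}(y)\,q>1$.

(2) Along a direction with $\dot v=(z/v)\dot z$, the $M$ blocks together contribute at most $\omega\dot y^2/(1-\eta)$ to $\Sigma$.

*Proof.* Let $\Lambda_e$ be the sum of the $M$ multipliers, and put $R'=\operatorname{tr}\Lambda_e$. Stationarity in $v$ gives $|R'-R|\le\eta$. Complementarity gives

$$\Lambda_e=\frac{R'}{2v}\operatorname{adj}Y,\qquad \det Y=2cv,\qquad\text{where }c=M\mu/R'.$$

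This also holds for $\mu=0$, because $Y$ and $\Lambda_e$ are then nonzero with orthogonal ranges. Consequently,

$$q=R'z/v,\qquad v=c+\sqrt{c^2+r^2+z^2}.$$

Put $v_0=c+\sqrt{c^2+r^2}$, so that $v_0\le v\le v_0+z^2/v_0$. In the curved instance, $0\le v_0-R\omega\le2\mu/R'$. In the flat instance, $0\le v_0-R^2\omega/R'\le2\mu/R'$. In both cases,

$$|v_0/(R'\omega)-1|\le\eta.$$

For $|y|\le2$ it follows that $v/(R'\omega)\in[1-\eta,1+3\eta]$, and so $|q-y|\le6\eta\le\delta/2$. For fixed $c$ and $r$, the ratio $z/v$ is odd and increasing in $z$. This settles the case $|y|>2$ and proves (1).

For (2), the block moves by $D=\operatorname{diag}(\dot v+\dot z,\dot v-\dot z)$, and $\langle\operatorname{adj}Y,D\rangle=0$.

If $\mu>0$, then $Y^{-1}D$ has trace zero. The contribution is therefore

$$M\mu\operatorname{tr}\big((Y^{-1}D)^2\big)=-2M\mu\det D/\det Y=-R'\det D/v.$$

If $\mu=0$, write $Y=2v\,p_1p_1^\top$ and $\Lambda_e=R'p_2p_2^\top$ with $p_1,p_2$ orthonormal. Then $p_2^\top Dp_2=0$, which is the kernel condition in the definition of $\Sigma$. The sigma term is $R'(p_1^\top Dp_2)^2/v=-R'\det D/v$.

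In both cases the contribution is at most $R'\dot z^2/v_0\le\omega\dot y^2/(1-\eta)$. ∎

**Lemma 4.3 (edge chains).** In an edge chain, all far constraints are loose and $\big|[q_0]-[y_0]\big|\le6\delta$.

*Proof.* We prove two statements by downward induction on $j$:

- (A) if $|y_j|>1+\delta$, then $\operatorname{sgn}(y_j)\,q_j>1$;
- (B) $\big|[q_j]-[y_j]\big|\le6\delta$.

Lemma 4.2 gives both for $j=N$. Suppose they hold for some $j\ge1$. Since $q_j\ge-1$, statement (A) forces $y_j\ge-1-\delta$. The far constraint is thus loose, and (4.3) applies to $\hat q=\operatorname{sgn}(y_{j-1})q_{j-1}$.

If $|y_{j-1}|>1+\delta$, then (3.2) gives $y_j>1+\delta$. Hence $q_j>1$ and $\hat q>\frac12+a-3\eta>1$. This is (A) for $j-1$.

For (B), considering separately the arguments at most 1 and greater than 1 gives

$$\Big|[\hat q]-\frac{1+[q_j]}2\Big|\le\delta,\qquad \Big|[a+by_j]-\frac{1+[y_j]}2\Big|\le\delta.$$

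Therefore $\big|[\hat q]-[a+by_j]\big|\le5\delta$.

If the near constraint is not loose, then $|y_{j-1}|$ is within $\delta/2$ of $a+by_j$, and (B) follows for $j-1$. If it is loose, then $|\hat q|\le\eta$ and

$$0\le[\,|y_{j-1}|\,]\le[a+by_j]\le5\delta+\eta,$$

so (B) follows again. ∎

**Lemma 4.4 (vertex chains).** Let $\sigma_i=\operatorname{sgn}\xi_i$. For every vertex $i$ we have $|\xi_i|\le1+\delta$ and

$$4\sum_{e\ni i}w_e\sigma_i\chi_{ei}q_0^e\le(1+\eta)\Omega_i. \tag{4.4}$$

Moreover, the constraints (3.3) and all far constraints are loose.

*Proof.* We first show by upward induction that $\operatorname{sgn}(y_j)\,q_j\le1$ along each vertex chain. The constraint of (3.3) with $s=1+\delta+|y_0|$ is loose. Stationarity in $z_0$ therefore gives

$$\operatorname{sgn}(y_0)\,q_0\le(1-2\delta)(1+\delta)+2\eta\le1.$$

Let $j\ge1$. If $y_j<0$, the claim is the bound $q_j\ge-1$. If $y_j\ge0$, then (4.3) and the induction hypothesis give $aq_j\le\frac12+3\eta\le a$.

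At $j=N$, equation (4.1) yields

$$\sigma_i(\beta_i^+-\beta_i^-)+\frac4{\Omega_i}\sum_{e\ni i}w_e\sigma_i\chi_{ei}q_0^e\le1. \tag{4.5}$$

The constraint with $s=\tau_i+|\xi_i|$ is loose, so the first term is at least $-\eta$. This proves (4.4).

Now choose $i$ with $|\xi_i|$ maximal, and suppose that $|\xi_i|>1+\delta$. The constraint $\tau_i\ge1$ is then loose as well. Stationarity in $u_i$ gives $\beta_i^++\beta_i^-+\beta_i^0\ge2-\eta$, so the first term of (4.5) is at least $2-4\eta$.

By maximality, $\sigma_i\chi_{ei}y_0^e\ge0$ for all $e\ni i$. Lemma 4.3 then gives $\sigma_i\chi_{ei}q_0^e\ge-6\delta$. The left side of (4.5) is thus at least $2-4\eta-24\delta>1$, a contradiction.

Finally, $|y_N|\le1+\delta$ and (3.2) imply $|y_j|\le1+\delta/2$ for all $j<N$. Together with Lemma 4.1, this proves the looseness claims. ∎

### 4.2 Second-order condition

**Lemma 4.5 (near-integrality).** If (2.2) also holds with $\varepsilon=\varepsilon_0$ and $0\le\nu\le\varepsilon_0$, then $|\xi_i|\ge1-\delta$ for every $i$.

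*Proof.* Suppose that $|\xi_i|<1-\delta$. We construct a direction $d$ that violates (2.2), writing its components with dots.

Set $\dot\xi_i=1$. In the chain of $i$ and in the chains of the incident edges, keep every near constraint constant:

$$\dot y_{j-1}=\operatorname{sgn}(y_{j-1})\,b\,\dot y_j.$$

On the incident edges, set $\dot v=(z_N/v)\dot z_N$. All other variables, including $u_i$, stay fixed. Then

$$\omega_j\dot y_j^2=\begin{cases}\Omega_i(b/a)^{N-j}&\text{in the chain of }i,\\ w_e(a/b)^j&\text{in the chain of }e\ni i.\end{cases} \tag{4.6}$$

By (3.1), all these numbers are at most $2W_i$.

*Length of $d$.* In each of these chains, $|\dot z_j|=a^j|\dot z_0|$. The vertex chain has $\dot z_0^2\le10W_i$, so it contributes at most $14W_i$ to $\|d\|^2$. An edge has $|\dot z_0|=4w_e$ and $|\dot v|\le|\dot z_N|$, so its variables contribute at most $16w_e^2\le w_e$. Thus $\|d\|^2\le15W_i$.

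*The objective.* By (4.6) and (3.1),

$$d^\top Qd=-(1-2\delta)\,\Omega_i\,(b/a)^N\le-(1+0.48\gamma)W_i.$$

*The constraints.* Every constraint in (3.2)–(3.4) that varies along $d$ is loose, by Lemmas 4.3 and 4.4 and because $\tau_i-|\xi_i|>\delta$. There are at most $3n$ of them. By (4.6), each has $\dot s^2\le8W_i/w_*$, so it contributes

$$\mu(\dot s/s)^2\le32\delta^2W_i/n$$

to $\Sigma(d)$. The budget has slack at least 1 and contributes at most $\mu nR^2\|d\|^2\le60\delta^2W_i$. These contributions total at most $\delta W_i$. When $\mu=0$, these constraints are inactive and contribute zero.

Adding the blocks by Lemma 4.2(2) and (4.6), we obtain

$$\Sigma(d)\le\Big(\delta+\frac{1+\gamma/100}{1-\eta}\Big)W_i\le(1+0.02\gamma)W_i.$$

Therefore

$$d^\top Qd+(1+\nu)\Sigma(d)\le-0.45\gamma W_i<-\varepsilon_0\|d\|^2,$$

contrary to (2.2). ∎

## 5 Worst-case complexity

**Theorem 5.1 (hardness at polynomial accuracy).** From a Local-Opt instance one can compute in polynomial time numbers $P,\varepsilon_0,\mu_0>0$, with $P$ and $1/\varepsilon_0$ polynomially bounded, and two instances of (1.1). Both have a concave quadratic objective and satisfy Assumption 1. For every $\nu\in[0,\varepsilon_0]$ the following hold.

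(1) The first instance has diagonal $X$, and each of its $(\varepsilon_0,\mu_0,\nu)$-points yields a solution of the Local-Opt instance.

(2) The second instance has blocks of order at most two. For every $\mu\in[0,\mu_0]$, each of its $(\varepsilon_0,\mu,\nu)$-points yields a solution. All its KKT points are nondegenerate.

In both cases the solution is computed in polynomial time from the signs of the coordinates of $x$.

*Proof.* Take the flat and curved instances of Section 3. Lemmas 4.4 and 4.5 give $|\xi_i-\sigma_i|\le\delta$ for all $i$. In particular $|y_0^e|\le(1+\delta)/2$, so Lemma 4.3 gives $|q_0^e-y_0^e|\le6\delta$. For $e=\{i,i'\}$ it follows that

$$4\sigma_i\chi_{ei}q_0^e\ge1+\operatorname{sgn}(J_e)\sigma_i\sigma_{i'}-26\delta.$$

Substituting this into (4.4) gives

$$\sum_{e=\{i,i'\}}J_e\sigma_i\sigma_{i'}\le\big((1+\eta)(1+\gamma/2)-1+26\delta\big)W_i\le\gamma W_i.$$

Thus $\sigma$ is γ-stable, and Lemma 3.1 supplies the solution.

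For nondegeneracy, note that Section 4.1 applies to every KKT point of the curved instance. The active constraints are therefore among the following:

- the blocks $Y$, each with a one-dimensional kernel;
- the near constraints of the vertex chains;
- the constraints $u_i\ge\sigma_iz_N$ and $u_i\ge\Omega_i$.

Consider a vanishing linear combination of their gradients, with each block restricted to its kernel. The coordinates $v$ eliminate the blocks. The coordinates $z_0,z_1,\dots,z_{N-1}$ then eliminate the near constraints in turn. The two remaining gradients at each vertex are independent. ∎

**Remark 5.2.** The case $\mu=0$ of (2) has rational solutions of polynomial size. Indeed, a global minimizer is a $(0,0,0)$-point by nondegeneracy. At such a point inactive constraints contribute nothing, so the arguments of Lemmas 4.4 and 4.5 give $|\xi_i|=1$ exactly.

Then $v=\omega_0\sqrt{R^2+y_0^2}$ with $y_0\in\{0,\pm\frac12\}$, which is rational by the choice of $R$. With these values fixed, what remains is concave minimization over a rational polytope, and it has an optimal vertex. The unique multiplier there solves a rational linear system.

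**Corollary 5.3 (PLS-completeness).** Finding an $(\varepsilon,\mu,\nu)$-point is PLS-complete when $P$ and $1/\varepsilon$ are given in unary, $\mu>0$ and $\nu\ge0$ are given in binary, and Assumption 1 is promised. This remains true for diagonal $X$. Finding an ε-SOSP$(\mu,\nu)$ with $\|Z-\mu X(x)^{-1}\|_F\le1$ is likewise PLS-complete.

*Proof.* Hardness follows from Theorem 5.1 and Proposition 2.2(2). For membership, it suffices to find an $(\varepsilon,\mu,0)$-point. Whether a rational $x$ gives such a point can be tested exactly in polynomial time.

Let $\phi=f+\mu B$, and suppose that a rational interior point $x$ fails the test. We claim that one can compute $x'$ with

$$X(x')\succeq\theta I,\qquad \phi(x')\le\phi(x)-\theta,$$

where $1/\theta=\mathrm{poly}(P,1/\varepsilon,1/\mu)$ does not depend on $x$. Put $t=\mu/P^2$.

If $\lambda_{\min}(X(x))\le t/(16P)$, take $x'=(1-t)x+tx^1$. Then $X(x')\succeq(t/P)I$, and $f$ rises by at most $\mu$. The determinant is multiplied by at least

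$$\frac{(1-t)^m\,t}{P\lambda_{\min}(X(x))}\ge8,$$

so $\phi$ falls by at least $\mu$.

Otherwise, on the ball of radius $t/(32P^2)$ about $x$ we have $X\succeq tI/(32P)$, and the first three derivatives of $\phi$ are bounded by $\mathrm{poly}(P,1/\mu)$. By Taylor's theorem, a short gradient or negative-curvature step proves the claim.

Now use a dyadic grid so fine that rounding $x^1$ or any such $x'$ preserves strict feasibility and changes $\phi$ by at most $\theta/4$. Polynomially many bits suffice. Take the interior grid points as states, the rounded $x'$ as the successor, and $\phi$ evaluated within $\theta/4$ as the potential. Every state that fails the test has a strictly better successor. ∎

## 6 Tractable ranges of the parameters

In this section we count arithmetic operations and eigenvalue computations. Both algorithms end by minimizing $\mu B$ plus a convex quadratic. Path following [16] comes within $\theta$ of that minimizer, in the local norm of $B$, in $\mathrm{poly}(P,\log(1/(\varepsilon\mu\theta)))$ operations.

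Such an error moves $x$ by at most $\theta P$. It changes $\Lambda$ and $\nabla^2B$ by factors $1+O(\theta)$ in the semidefinite order. Identity (2.3) gives $\operatorname{tr}\Lambda=O(P^3)$ at the minimizers below, so a choice $\theta=\varepsilon/\mathrm{poly}(P)$ fits within the margins we leave. We therefore argue with exact minimizers.

### 6.1 Large weight

**Theorem 6.1 (logarithmic dependence on $\mu$).** Suppose that Assumption 1 holds, $\mu>0$ and $\nu\ge30nm$. A randomized algorithm finds an $(\varepsilon,\mu,\nu)$-point in an expected $\mathrm{poly}(P,1/\varepsilon,\log(1/\mu))$ operations.

*Proof.* Put

$$\rho=\frac{\varepsilon}{112nm},\qquad \bar\mu=\frac{\rho\varepsilon^2}{400m},\qquad \Gamma=\frac8\varepsilon.$$

If $\mu\ge\bar\mu$, Proposition 2.3 suffices. Otherwise, use it to compute an $(\varepsilon/4,\bar\mu,0)$-point $\bar x$, and set

$$H_0=\bar\mu\nabla^2B(\bar x)+\rho I,\qquad H=(H_0^{-1}+\Gamma^{-1}I)^{-1}.$$

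Then $H\preceq H_0$ and $H\preceq\Gamma I$. The matrix $Q'=Q+\frac\varepsilon4I$ satisfies $H_0\succeq-Q'$ and $\|Q'\|\le5/4$. Hence

$$d^\top Hd=\min_{d'}\big\{(d-d')^\top H_0(d-d')+\Gamma\|d'\|^2\big\}\ge-d^\top Q'd-\frac{25/16}{\Gamma-5/4}\|d\|^2,$$

and so $Q+H\succeq-\frac\varepsilon2I$.

Draw $u$ uniformly from the ball of radius $\frac12\sqrt{\bar\mu}$. Let $x=\bar x+h$ solve

$$\mu\nabla B(x)+\rho h=\bar\mu\nabla B(\bar x)+H^{1/2}u. \tag{6.1}$$

This is the optimality condition of a strongly convex barrier problem, so $h$ is a smooth function of $u$.

Let $T=\operatorname{tr}(X(\bar x)^{-1}X(x))$. We have $\nabla B(x)^\top h\ge-m$ and $\nabla B(\bar x)^\top h=m-T$. Multiplying (6.1) by $h$ gives

$$\bar\mu T+\rho\|h\|^2\le2m\bar\mu+\tfrac12\sqrt{\bar\mu}\,\|H^{1/2}h\|.$$

Also $h^\top\nabla^2B(\bar x)h\le(T+m)^2$, which implies

$$\sqrt{\bar\mu}\,\|H^{1/2}h\|\le\bar\mu(T+m)+\rho\|h\|^2+\bar\mu/4.$$

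Together these yield $\|H^{1/2}h\|\le7m\sqrt{\bar\mu}$ and $\rho\|h\|^2\le6m\bar\mu$. By (6.1),

$$\|\nabla f(x)+\mu\nabla B(x)\|\le\varepsilon/4+2\|h\|+\tfrac12\sqrt{\Gamma\bar\mu}\le3\varepsilon/4.$$

The vector field $u\mapsto H^{1/2}h$ has the positive definite Jacobian

$$H^{1/2}\big(\mu\nabla^2B(x)+\rho I\big)^{-1}H^{1/2}.$$

By the divergence theorem, its mean trace is at most $n\cdot7m\sqrt{\bar\mu}/(\frac12\sqrt{\bar\mu})=14nm$. With probability at least $1/2$ the trace is at most $28nm$. In that event $H\preceq28nm(\mu\nabla^2B(x)+\rho I)$, and hence

$$Q+28nm\,\mu\nabla^2B(x)\succeq-\tfrac34\varepsilon I.$$

Success can be tested, so we repeat the draw until it occurs. ∎

### 6.2 Polytopes with a very small barrier parameter

For diagonal $X$, let $\zeta\in(0,1]$ be a lower bound on the nonzero singular values of every matrix formed from a subset of the constraint normals. For rational data, one can take $\log(1/\zeta)$ polynomial in the input length.

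**Theorem 6.2 (return of tractability).** Suppose that Assumption 1 holds, $X$ is diagonal, and

$$0\le\mu\le\frac{\varepsilon^3\zeta^2}{128P^6}.$$

Then an $(\varepsilon,\mu,0)$-point can be found with $\mathrm{poly}(P,1/\varepsilon)$ projections onto $\mathcal X$ and eigenvalue computations, followed by at most one convex barrier minimization.

*Proof.* Put $\hat\varepsilon=\varepsilon/4$. We first find an $(\hat\varepsilon,0,0)$-point, working in rounds.

A round starts by projecting $x-\nabla f(x)$ onto $\mathcal X$. If this step has length $l$, it lowers $f$ by at least $l^2/2$. It also provides a complementary diagonal multiplier with residual at most $2l$.

Next, while $Q$ has curvature below $-\hat\varepsilon$ in a direction parallel to the current face, follow that direction with a non-ascending sign until a new constraint becomes active. There are at most $n$ such moves, and the multiplier remains complementary. A move of length $l$ lowers $f$ by at least $\hat\varepsilon l^2/2$.

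If the total length of the round is at most $\hat\varepsilon/2$, we have an $(\hat\varepsilon,0,0)$-point $(\bar x,\bar\Lambda)$. Otherwise $f$ has fallen by at least $\hat\varepsilon^3/(8(n+1))$. Since $f$ varies by at most $P^2$ on $\mathcal X$, polynomially many rounds suffice. This settles $\mu=0$.

For $\mu>0$, add $\hat\varepsilon/P^2$ to each entry of $\bar\Lambda$ that belongs to a constraint active at $\bar x$. The residual is then at most $2\hat\varepsilon$. Let $x=\bar x+h$ minimize

$$\langle\bar\Lambda,X(x)\rangle+\tfrac12\|h\|^2+\mu B(x).$$

Multiplying its optimality condition by $h$ gives $\langle\bar\Lambda,X(x)\rangle+\|h\|^2\le m\mu$. Hence

$$\|\nabla f(x)+\mu\nabla B(x)\|\le2\hat\varepsilon+2\sqrt{m\mu}\le3\hat\varepsilon.$$

Moreover, each constraint active at $\bar x$ has slack at most $P^3\mu/\hat\varepsilon$ at $x$. Let $\Pi$ be the orthogonal projector onto the span of their normals. Then

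$$\mu\nabla^2B(x)\succeq\frac{\hat\varepsilon^2\zeta^2}{P^6\mu}\,\Pi\succeq\frac2{\hat\varepsilon}\,\Pi.$$

Since $Q\succeq-\hat\varepsilon I$ on $\operatorname{Ker}\Pi$ and $\|Q\|\le1$, completing the square gives $Q+\mu\nabla^2B(x)\succeq-2\hat\varepsilon I$. ∎

## 7 Discussion and conclusion

For small $\nu$, the dependence on $1/\mu$ in [1] cannot be made polylogarithmic by any algorithm unless PLS is tractable. On our polytopes the problem is easy for large $\mu$, hard at $\mu_0$, and easy again for much smaller $\mu$. At $\mu_0$, the barrier of repeated linear inequalities imitates a curved boundary. A semidefinite block keeps this curvature at $\mu=0$, so the tractability of approximate weak SOSPs over polyhedra does not extend to NSDPs.

Two questions remain open. The first is the complexity for intermediate weights, in particular for constant $\nu$. The second concerns conditioning: our instances contain exponentially small numbers, and their nondegeneracy is only qualitative. The results therefore leave room for fast algorithms under a quantitative nondegeneracy assumption.

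## References

1. S. Arahata, T. Okuno, A. Takeda: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems. arXiv:2103.14320.
2. A. Ben-Tal, A. Nemirovski: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001).
3. A. Bhalgat, T. Chakraborty, S. Khanna: Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games. EC (2010).
4. J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems. Springer (2000).
5. A. Deza, E. Nematollahi, R. Peyghami, T. Terlaky: The central path visits all the vertices of the Klee–Minty cube. Optim. Methods Softw. 21 (2006).
6. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani: The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.
7. B. Gärtner, C. Helbling, Y. Ota, T. Takahashi: Large shadows from sparse inequalities. Preprint (2013).
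8. D. Goldfarb: On the complexity of the simplex method. In: Advances in Optimization and Numerical Analysis (1994).
9. J. Guan, A. M.-C. So: On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120.
10. C. He, Z. Lu: A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. arXiv:2207.05697.
11. O. Hinder, Y. Ye: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. Math. Oper. Res. (2024).
12. D. S. Johnson, C. H. Papadimitriou, M. Yannakakis: How easy is local search? J. Comput. Syst. Sci. 37 (1988).
13. A. Kontogiannis, I. Panageas, V. Pollatos: The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.
14. Y. T. Lee, A. Sidford, S. Vempala: Efficient convex optimization with membership oracles. COLT (2018).
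15. S. Lu, M. Razaviyayn, B. Yang, K. Huang, M. Hong: SNAP: Finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems. arXiv:1907.04450.
16. Yu. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994).
17. M. Nouiehed, J. D. Lee, M. Razaviyayn: Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024.
18. Y. Pei, Y. Lin, S. Fu, Z. Li, D. Zhu: A second-order descent interior-point algorithm for optimization with general inequality constraints. arXiv:2612.44691.
19. A. A. Schäffer, M. Yannakakis: Simple local search problems that are hard to solve. SIAM J. Comput. 20 (1991).
20. A. Skopalik, B. Vöcking: Inapproximability of pure Nash equilibria. STOC (2008).
21. Y. Ye: On the complexity of approximating a KKT point of quadratic programming. Math. Program. 80 (1998).

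## Appendix A. Proof of Lemma 3.1

We construct a quadratic function of 0/1 variables arranged in levels of geometrically decreasing weight. Each level either improves the string of the previous level by a prescribed amount or passes it on unchanged. Only nearby levels interact, which keeps $1/\gamma$ polynomial.

### A.1 The quadratic function

Let $L=2k+2$, $\Delta_L=\Delta_{L-1}=1$ and $\Delta_t=\Delta_{t+1}+\Delta_{t+2}$. Then $\Delta_1\ge2^k$.

For $1\le t\le L$, let $C_t$ be a circuit with inputs $\alpha,\beta\in\{0,1\}^k$. Its *candidate* is $\beta$ if $t\le L-2$, and $S(\alpha)$ otherwise. It accepts exactly when

$$p(\text{candidate})\ge p(\alpha)+\Delta_t.$$

We may assume that every $C_t$ has fan-in at most two and exactly $G\ge2k$ nodes, inputs included. The nodes are in topological order, with the acceptance bit last.

A *label* of a node assigns values to the node and its immediate predecessors, consistently with its gate. For the last node we keep only the accepting labels. Two labels of the same circuit *conflict* if they disagree on some node. In particular, distinct labels of one node conflict.

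Level $t$ has one 0/1 variable for each label of $C_t$. It also has 0/1 variables $F_t$, $o_{ti}$ and $o'_{ti}$ for $1\le i\le k$. We use the following abbreviations, suppressing $t$ where possible.

- $n_g$ is the sum of the label variables of node $g$, with $n_0=1$ and $n_{G+1}=0$.
- $c_i$ is the sum of those label variables of the $i$-th candidate node that give it the value 1.
- $\pi_{ti}=o_{ti}+o'_{ti}$, with $\pi_0=\pi_{L+1}=\pi_{L+2}=0$.
- $D^\alpha(\pi)=\sum_i\big(l_{i1}(1-\pi_i)+l_{i0}\pi_i\big)$, where $l_{i0},l_{i1}$ are the label variables of the input $\alpha_i$. The sum $D^\beta$ is defined likewise.

Set

$$\begin{aligned}
\mathcal E^1_t&=\sum_{\{l,l'\}\text{ conflicting}}l\,l'+D^\alpha(\pi_{t-1}),\\
\mathcal E^2_t&=F_t\Big(2\sum_{g=1}^G(1-n_g)-1\Big),\\
\mathcal E^3_t&=\sum_i\Big(o_{ti}(3-2F_t-2c_i)+o'_{ti}(1+2F_t-2\pi_{t-1,i})\Big),\\
\mathcal E^4_t&=\sum_{g=1}^Gn_g\big(2(G+1-g)(1-n_{g-1})-1\big)+(2G+2)D^\beta(\pi_{t+2}).
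\end{aligned}$$

With $K=100G$, define the multilinear quadratic

$$\mathcal E=\sum_{t=1}^LK^{-2t}\big(4\mathcal E^1_t+\mathcal E^2_t+K^{-1}\mathcal E^3_t+K^{-6}\mathcal E^4_t\big).$$

Call an assignment *settled* if, for every $t$, no flip of a level-$t$ variable lowers $\mathcal E$ by $K^{-2t-6}$ or more.

### A.2 Settled assignments yield solutions

Fix a settled assignment. At level $t$ we measure changes in units of $K^{-2t}$. The *coefficient* of a variable means the partial derivative at this assignment.

*Step 1: every $\pi_t$ is a 0/1 vector.* Assume this for $\pi_{t-1}$, so that all terms of $\mathcal E_t^1$ are nonnegative. If one is positive, switching off a label in it gains at least 4 and loses at most $2+2k/K+K^{-5}<3$. Hence $\mathcal E^1_t=0$, and all $n_g$ and $c_i$ lie in $\{0,1\}$.

The coefficients of $o_{ti}$ and $o'_{ti}$ in $K^{-1}\mathcal E^3_t$ are odd multiples of $1/K$. These variables occur elsewhere only in $\mathcal E^1_{t+1}$, $\mathcal E^3_{t+1}$ and $\mathcal E^4_{t-2}$. Those occurrences change each coefficient by at most

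$$4K^{-2}+2K^{-3}+(2G+2)K^{-2}\le\frac1{2K}.$$

The signs in $\mathcal E_t^3$ therefore decide their values:

$$o_{ti}=F_tc_i,\qquad o'_{ti}=(1-F_t)\pi_{t-1,i}.$$

This completes the induction.

*Step 2: the meaning of $F_t$.* The coefficient of $F_t$ in $\mathcal E_t^2$ is an odd integer, and the other terms change it by at most $2k/K\le1/2$. Thus $F_t=1$ exactly when every node has a label switched on. In that case the labels describe an accepting run with $\alpha=\pi_{t-1}$ and candidate $\pi_t$. Hence

$$F_t=1\ \Longrightarrow\ p(\pi_t)\ge p(\pi_{t-1})+\Delta_t. \tag{A-1}$$

We also claim that

$$F_t=0\ \Longrightarrow\ \pi_t=\pi_{t-1}\ \text{ and }\ C_t\text{ rejects }(\pi_{t-1},\pi_{t+2}). \tag{A-2}$$

Let $F_t=0$. Step 1 gives $\pi_t=\pi_{t-1}$ and $o_{ti}=0$, so the labels have coefficient zero in $\mathcal E_t^2$ and $\mathcal E_t^3$. In $\mathcal E^4_t$, a label of node $g$ has coefficient

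$$2(G+1-g)(1-n_{g-1})-1-2(G-g)n_{g+1},$$

increased by $2G+2$ if it is a label of an input $\beta_i$ that disagrees with $\pi_{t+2}$.

This coefficient is at least 1 if $n_{g-1}=0$ or if there is such a disagreement. No such label is on, since switching it off would gain at least $K^{-6}$. The labels that are on therefore occupy an initial segment of the nodes, and they agree with the run of $C_t$ on $(\pi_{t-1},\pi_{t+2})$.

Suppose that this run accepts. The first unlabeled node then has a label agreeing with the run. That label has coefficient $0$ in $\mathcal E_t^1$ and $-1$ in $\mathcal E_t^4$. Switching it on gains $K^{-6}$, a contradiction. This proves (A-2).

*Step 3: decoding.* Since $\Delta_1\ge2^k$, implication (A-1) forces $F_1=0$. Let $t$ be the largest index with $F_t=0$. If $t\le L-2$, then

$$p(\pi_{t+2})\ge p(\pi_t)+\Delta_{t+1}+\Delta_{t+2}=p(\pi_{t-1})+\Delta_t,$$

contrary to (A-2). Hence $t\ge L-1$, and (A-2) says that $p(S(\pi_{t-1}))\le p(\pi_{t-1})$. Thus $\pi_{t-1}$ solves the Local-Opt instance.

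### A.3 Passage to signs

The monomials of $\mathcal E$ that contain a given level-$t$ variable have coefficients whose absolute values sum to at most $K^{1-2t}$. The largest part of this sum comes from a label's at most $4G$ conflicts.

Introduce an extra sign $\sigma_0$, and replace the $i$-th 0/1 variable by $(1+\sigma_0\sigma_i)/2$. Up to a constant, $\mathcal E$ becomes $\sum_{e=\{i,i'\}}J_e\sigma_i\sigma_{i'}$, with $W_i\le\frac12K^{1-2t}$ for each level-$t$ variable. Isolated vertices are discarded and given arbitrary signs.

Take $\gamma=K^{-8}$. At a γ-stable vector, flipping a level-$t$ variable lowers $\mathcal E$ by at most $2\gamma W_i\le K^{-2t-7}$. The corresponding assignment is therefore settled, and Section A.2 decodes it in polynomial time. ∎
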